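\documentclass[11pt,reqno]{amsart}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{maintheorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem*{problem}{Problem}

\begin{document}

\title[Stable control with negative discounting]
{A winding number proof of Nakamura's planar stable control theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nakamura's stable control theorem says that a planar system can be steered from a
stable limit cycle to a stable fixed point inside it by a solution of the optimality
equations with discount rate $-\rho<0$, with the control tending to zero, provided
that $\rho I+D_F$ is positive definite inside the cycle. We give a short proof by
following one small loop backward in time. The proof needs only that the fixed point
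is asymptotically stable and that its eigenvalues have real parts greater than
$-\rho$, and it shows that the states which can be steered form an unbounded
connected open set. We also show that the assumptions of Nakamura's second theorem,
on the partition of the phase space, are inconsistent when they are understood, as in
his paper, to provide two nontrivial fixed points.
\end{abstract}

\maketitle

\section{Problem and main theorems}

Asymptotic stability of the state--costate equations of infinite horizon optimal
control is a classical subject for positive discount rates; see \cite{Brock}. In
neuroscience, the papers \cite{Forger,Chang} compute optimal stimuli which switch an
oscillator between a periodic state and a rest state. Motivated by these works,
Nakamura \cite{Nakamura} proposed to use a negative discount rate, so that the control
dies out as the state comes to rest.

Let $F=(f,g):\mathbb{R}^2\to\mathbb{R}^2$ be smooth, with Jacobian matrix $D_F$, and
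let $\rho>0$. For $z=(x,y)$ and $q=(q_1,q_2)$, the system studied in \cite{Nakamura} is
\begin{equation}\tag{$\ast$}
\begin{cases}
\dot z=F(z)+(q_1,0),\\
\dot q=-M(z)q,
\end{cases}
\qquad M(z):=\rho I+D_F^T(z).
\end{equation}
Write $\Phi^t$ for its local flow, $\pi_1(z,q)=z$ for the projection, and $I(\gamma)$
for the region inside a Jordan curve $\gamma$.

\begin{problem}[\cite{Nakamura}]
Suppose that $\dot z=F(z)$ has an asymptotically stable fixed point $0$ and a stable
limit cycle $\gamma^s$ with $0\in I(\gamma^s)$. Find $U\subset\mathbb{R}^4$ such that
\[
{\rm(i)}\ \lim_{t\to\infty}\Phi^t(z,q)=(0,0)\ \text{ for all }(z,q)\in U,
\qquad
{\rm(ii)}\ \pi_1(U)\cap\gamma^s\neq\emptyset .
\]
\end{problem}

Theorem A of \cite{Nakamura} states that $U$ exists under an assumption (A1), which
requires $M(z)$ to be positive definite throughout $I(\gamma^s)$. We prove it in the
following stronger form. The assumption (A0), stated in Section \ref{assumptions},
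concerns only the fixed point and is implied by (A1).

\begin{maintheorem}\label{thm1}
Assume {\rm(A0)}, and let $U$ be the set of points whose solution of $(\ast)$ exists
for all $t\ge0$ and tends to $(0,0)$. Then $U$ is an open connected neighborhood of
$(0,0)$, and $\pi_1(U)$ is unbounded. Consequently $\pi_1(U)$ meets every Jordan curve
$\gamma$ with $0\in I(\gamma)$. In particular, {\rm(i)} and {\rm(ii)} hold in the
setting of the Problem.
\end{maintheorem}

Theorem B of \cite{Nakamura} asserts, under further assumptions (A2)--(A5) and (AA),
that a dense subset of $\mathbb{R}^4$ is the disjoint union of four open connected
sets, on which solutions tend to $(0,0)$, to $\gamma^s\times\{0\}$, or to infinity.
Its stated purpose is to obtain $U$ as an open connected set, which Theorem \ref{thm1}
does without these assumptions. In fact no system satisfies all of them.

\begin{maintheorem}\label{thm2}
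Let {\rm(A2)} include the existence of the nontrivial fixed points, as in Section
\ref{assumptions}.
\begin{itemize}
\item[(a)] {\rm(A2)}, {\rm(A5)} and {\rm(AA)} cannot hold together. Hence
\cite[Theorem B]{Nakamura}, so understood, is vacuously true.
\item[(b)] If the set $K$ in {\rm(A5)} is bounded and $0$ is the only zero of $F$, then
{\rm(A1)}, {\rm(A2)}, {\rm(A3)} and {\rm(A5)} cannot hold together. In this case,
weakening {\rm(AA)} does not remove the inconsistency.
\end{itemize}
\end{maintheorem}

The only earlier proof of Theorem A known to us is that of
\cite[Section 2]{Nakamura}. We keep its starting point: run $(\ast)$ backward from a
neighborhood of $(0,0)$, suppose that $z$ stays bounded, and seek a contradiction from
$\dot x=f+q_1$. The difficulty is that only $q_1$ acts on the state, and $q_1$ may be
small or oscillate rapidly while $|q|$ is large. In \cite{Nakamura} this is treated
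orbit by orbit, through cases on the sign of $g_x$ and on the spacing of the zeros of
$g_xq_2$ and of $q_1$. We follow instead a loop of orbits on which $q$ winds once
around zero. At every time, some point of the loop then has $q_2=0$, and at that point
the difficulty is absent. No cases and no analysis of oscillations are needed.

The tools are standard. The decrease of the Hamiltonian along a discounted Hamiltonian
flow is familiar in conformally symplectic dynamics; see \cite{Maro} and
\cite[Lemma 4]{Arnaud}, where it is used for coercive Hamiltonians to obtain a global
attractor. Lemma \ref{index} and its proof are classical \cite{KZ}. Lemma \ref{stable}
is the usual Lyapunov argument for a cascade of stable systems, and corresponds to the
first assertion of \cite[Lemma 2.2]{Nakamura}.

\subsection{Notations and assumptions}\label{assumptions}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm. A real
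matrix $A$, symmetric or not, is called positive definite if $v\cdot Av>0$ for all
$v\ne0$. Put
\[
D_\rho:=\{z\in\mathbb{R}^2\mid M(z)\text{ is positive definite}\}.
\]
Our assumption, and the one made in \cite[Theorem A]{Nakamura}, are as follows.
\begin{itemize}
\item[(A0)] The origin is an asymptotically stable fixed point of $\dot z=F(z)$, and
every eigenvalue of $D_F(0)$ has real part greater than $-\rho$.
\item[(A1)] In the setting of the Problem, $I(\gamma^s)\subset D_\rho$.
\end{itemize}
The eigenvalues of a positive definite matrix have positive real parts. Since (A1)
gives $0\in D_\rho$, it implies (A0). We do not assume that the fixed point is
hyperbolic or that all solutions of $(\ast)$ are global.

The remaining assumptions are used only in Theorem \ref{thm2}. A fixed point $(z,q)$
of $(\ast)$ is \emph{nontrivial} if $q\neq0$. Set
\[
\Delta(z):=\det M(z),\qquad (m_1,m_2):=M(z)q,\qquad
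\begin{pmatrix}h_1&h_2\\h_3&h_4\end{pmatrix}
:=\begin{pmatrix}\partial_xm_1&\partial_ym_1\\ \partial_xm_2&\partial_ym_2\end{pmatrix}.
\]
Assumption (A4) of \cite{Nakamura} asks for a Lyapunov function of $F$ outside some set
$K\subset\mathbb{R}^2$. For us it serves only to name $K$.
\begin{itemize}
\item[(A2)] The equations $\Delta=g=0$ have exactly two solutions, and each is the
projection of a nontrivial fixed point.
\item[(A3)] At each nontrivial fixed point,
\[
E:=(\rho+g_y)(h_1g_y-h_2g_x)-g_x(h_3g_y-h_4g_x)>0 .
\]
\item[(A5)] $-M(z)$ is positive definite for every $z\notin K$.
\item[(AA)] Every point of $(K\setminus D_\rho)\times\mathbb{R}^2$ is wandering for
$(\ast)$.
\end{itemize}
The expression $E$ is the one in \cite{Nakamura} with its terms regrouped. The
displayed form of (A2) in \cite{Nakamura} contains only the count of solutions. Our
second clause is the meaning given to (A2) in the text that follows it, and the proof
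of Theorem B there starts from these two fixed points. We make no claim about
degenerate systems for which the count holds but the fixed points are missing.

\section{Proof of Theorem \ref{thm1}}

We assume (A0) and begin with two local facts.

\begin{lemma}\label{stable}
The fixed point $(0,0)$ of $(\ast)$ is asymptotically stable.
\end{lemma}

\begin{proof}
The linearization is block triangular with diagonal blocks $D_F(0)$ and $-M(0)$, which
settles the case where $0$ is hyperbolic for $F$.

In general, the converse Lyapunov theorem \cite{Massera} gives a smooth function $V$
near $0$ with $V(0)=0$, and with $V>0$ and $\nabla V\cdot F<0$ for $z\neq0$. The
eigenvalues of $M(0)$ have positive real parts. Hence there are $c>0$ and an inner
product, with norm $\|\cdot\|$, such that $\langle q,M(z)q\rangle\ge c\|q\|^2$ for all
$q$ and all $z$ near $0$. Along a solution, $q$ vanishes either identically or never,
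so $\|q\|$ is differentiable. Since $\nabla V(0)=0$, for $z$ near $0$ we get
\[
\frac{d}{dt}\bigl(V(z)+\|q\|\bigr)\le\nabla V\cdot F+V_xq_1-c\|q\|
\le\nabla V\cdot F-\frac c2\|q\| .
\]
Thus $V(z)+\|q\|$ is a strict Lyapunov function at $(0,0)$.
\end{proof}

\begin{lemma}\label{index}
For small $\varepsilon>0$, the field $F$ has no zero on the circle
$C=\{|z|=\varepsilon\}$, and $F|_C$ has winding number $1$ around $0$.
\end{lemma}

\begin{proof}
Let $\varphi^t$ be the flow of $F$. For small $\varepsilon$, we have $\varphi^t\to0$
uniformly on $C$, so $C$ contains no fixed or periodic point. Therefore
$(\varphi^t(z)-z)/t$, extended by $F(z)$ at $t=0$, is a homotopy of maps
$C\to\mathbb{R}^2\setminus\{0\}$. For large $t$ we have $|\varphi^t(z)|<|z|$ on $C$, so
the winding number equals that of $z\mapsto-z$, which is $1$.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{thm1}}

By Lemma \ref{stable}, $U$ contains an open ball around $(0,0)$, and $U$ consists of
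the points whose forward orbit enters this ball. Hence $U$ is open, connected and
invariant.

Suppose that $\pi_1(U)$ lies in a disc $\{|z|\le R\}$, and let $L>0$ bound $|f|$ and
$|M|$ on this disc. Solutions in $U$ satisfy $|z|\le R$ and $|\dot q|\le L|q|$, so they
exist for all $t\in\mathbb{R}$. We show that the set
\[
S:=\{(z,q)\in U\mid q_1>0,\ q_2=0\}
\]
is both bounded and unbounded.

\smallskip
\noindent\emph{The set $S$ is bounded.}
Define $\delta>0$ by $e^{L\delta}=3/2$, and take a solution starting in $S$, with
$q(0)=(Q,0)$. For $0\le t\le\delta$, Gronwall's inequality gives
$|q(t)-q(0)|\le(e^{Lt}-1)Q\le Q/2$, and so $\dot x=f+q_1\ge Q/2-L$. Therefore
\[
2R\ge x(\delta)-x(0)\ge\delta\,(Q/2-L),
\]
that is, $Q\le 2L+4R/\delta$.

\smallskip
\noindent\emph{The set $S$ is unbounded.}
Let $H(z,q):=q\cdot F(z)+q_1^2/2$. Then $(\ast)$ reads $\dot z=H_q$,
$\dot q=-H_z-\rho q$, whence
\[
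\dot H=-\rho\,q\cdot H_q=-\rho\,(H+q_1^2/2)\le-\rho H .
\]
So $e^{\rho t}H$ is nonincreasing along solutions. Take the circle $C$ of Lemma
\ref{index} so small that the loop
\[
\Gamma:=\{(z,F(z))\mid z\in C\}
\]
lies in $U$. On $\Gamma$ we have $H\ge\eta:=\min_C|F|^2>0$. Hence
\begin{equation}\label{growth}
H\ge\eta\,e^{\rho T}\quad\text{on }\Phi^{-T}(\Gamma),\qquad\text{for all }T\ge0 .
\end{equation}
In particular, $q$ never vanishes on these loops. The winding number of $q$ along
$\Phi^{-T}(\Gamma)$ is therefore independent of $T$, and it equals $1$ by Lemma
\ref{index}. A loop with nonzero winding number meets the positive $q_1$-axis, so
$\Phi^{-T}(\Gamma)$ meets $S$ for every $T\ge0$. By \eqref{growth}, the continuous
function $H$ is unbounded on $S$, and so $S$ is unbounded.

\smallskip
This contradiction shows that $\pi_1(U)$ is unbounded. As $\pi_1(U)$ is connected and
contains $0$, it meets every Jordan curve that has $0$ inside. \qed

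\begin{remark}
Some selection of the orbit is necessary, because not every backward orbit starting
near $(0,0)$ leaves $I(\gamma^s)$. Those with $q=0$ do not. Moreover, if $g_x(0)=0$,
then $z(t)=0$, $q(t)=(0,\varepsilon e^{-(\rho+g_y(0))t})$ is a solution whose state
never moves, although $|q(t)|\to\infty$ as $t\to-\infty$. The winding number makes this
selection.
\end{remark}

\section{Proof of Theorem \ref{thm2}}

This section is independent of the previous one. Part (a) follows from the
definitions. For part (b), we first express (A3) through the Jacobian determinant
$J:=\Delta_xg_y-\Delta_yg_x$ of the map $\Psi:=(\Delta,g)$.

\begin{lemma}\label{sign}
At every fixed point of $(\ast)$ we have $E=-fJ$.
\end{lemma}

\begin{proof}
Since $m_1=(\rho+f_x)q_1+g_xq_2$ and $m_2=f_yq_1+(\rho+g_y)q_2$, we have the identity
\[
(\rho+g_y)m_1-g_xm_2=q_1\Delta .
\]
Apply $g_y\partial_x-g_x\partial_y$ to both sides, keeping $q$ constant. At a fixed
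point $m_1=m_2=0$ and $q_1=-f$, so the left side gives $E$ and the right side gives
$-fJ$.
\end{proof}

\subsection*{\bf Proof of Theorem \ref{thm2}}

(a) By (A2) there is a nontrivial fixed point $(z,q)$. Since $M(z)q=0$ and $q\ne0$,
neither $M(z)$ nor $-M(z)$ is positive definite. Thus $z\notin D_\rho$, and $z\in K$ by
(A5). A fixed point is non-wandering, so (AA) fails.

(b) Suppose that the four assumptions hold. If $A$ or $-A$ is a positive definite
$2\times2$ matrix, then $\det A>0$. So $\Delta(0)>0$ by (A1), and $\Delta>0$ outside $K$
by (A5). By (A2), (A3) and Lemma \ref{sign}, the map $\Psi$ has exactly two zeros, and
$fJ<0$ at both. Let $\sigma=\pm1$ be the sign of $f$ at one of them. Choose $R$ with
$K\subset\{|z|<R\}$, and put
\[
N:=\{z\in\mathbb{R}^2\mid |z|<R,\ \sigma f(z)>0\}.
\]
The bounded open set $N$ contains a zero of $\Psi$, and $J$ has sign $-\sigma$ at every
zero in $N$.

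If $z\in\partial N$ and $g(z)=0$, then either $|z|=R$, or $F(z)=0$ and hence $z=0$. In
both cases $\Delta(z)>0$. Thus $\Psi(\partial N)$ misses the ray
$(-\infty,0]\times\{0\}$. The Brouwer degree $\deg(\Psi,N,w)$ is therefore constant for
$w$ on this ray, and it is zero because $\Psi(N)$ is bounded. But $\deg(\Psi,N,0)$ is
the sum of the signs of $J$ at the zeros in $N$, which is not zero. This is a
contradiction. \qed

\section{Application to the Bonhoeffer--van der Pol model}

The example of \cite[Section 4]{Nakamura} is the Bonhoeffer--van der Pol model, with
Jacobian matrix
\[
D_F(x,y)=\begin{pmatrix}c(1-x^2)&c\\-1/c&-b/c\end{pmatrix},\qquad b=0.8,\quad c=3 .
\]
We take the phase portrait and the numerical data from that paper. A stable limit cycle
surrounds a fixed point with $x_*\approx0.958366$, whose eigenvalues are approximately
$-0.011031\pm0.966773\,i$. Assumption (A1) is estimated there to require $\rho>9.2$. The
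simulations nevertheless succeed with $\rho=2.5$, which led Nakamura to suggest that
(A1) could be weakened.

With these data, and with the fixed point translated to the origin, (A0) holds for every
$\rho\ge0.012$. So Theorem \ref{thm1} covers the simulated value $\rho=2.5$. Since $U$
is open, a whole arc of the limit cycle can be steered to the fixed point, and the
convergence persists under small errors in the initial state and costate.

\begin{remark}
Theorem \ref{thm1} also holds for the system with two controls, $\dot z=F(z)+q$,
$\dot q=-M(z)q$, considered in \cite[Remark 4.1]{Nakamura}. In the proof, replace
$V_xq_1$ by $\nabla V\cdot q$ and $q_1^2/2$ by $|q|^2/2$.
\end{remark}

\begin{thebibliography}{9}

\bibitem{Brock}
W.~A.~Brock and J.~A.~Scheinkman,
\emph{Global asymptotic stability of optimal control systems with applications to the
theory of economic growth}, J. Econom. Theory \textbf{12} (1976), 164--190.

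\bibitem{Forger}
D.~B.~Forger and D.~Paydarfar,
\emph{Starting, stopping, and resetting biological oscillators: in search of optimum
perturbations}, J. Theoret. Biol. \textbf{230} (2004), 521--532.

\bibitem{Chang}
J.~Chang and D.~Paydarfar,
\emph{Switching neuronal state: optimal stimuli revealed using a stochastically-seeded
gradient algorithm}, J. Comput. Neurosci. \textbf{37} (2014), 569--582.

\bibitem{Nakamura}
F.~Nakamura,
\emph{Asymptotically stable control problems by infinite horizon optimal control with
negative discounting}, arXiv:2006.00145 (2020).

\bibitem{Maro}
S.~Mar\`o and A.~Sorrentino,
\emph{Aubry--Mather theory for conformally symplectic systems},
Comm. Math. Phys. \textbf{354} (2017), 775--808.

\bibitem{Arnaud}
M.-C.~Arnaud,
\emph{Conformally symplectic dynamics}, arXiv:2603.00758 (2026).

\bibitem{KZ}
M.~A.~Krasnosel'ski\u{\i} and P.~P.~Zabre\u{\i}ko,
\emph{Geometrical Methods of Nonlinear Analysis}, Springer, Berlin, 1984.

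\bibitem{Massera}
J.~L.~Massera,
\emph{Contributions to stability theory}, Ann. of Math. \textbf{64} (1956), 182--206;
erratum, \textbf{68} (1958), 202.

\end{thebibliography}

\end{document}
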